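\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for\\ Chebyshev Center-Based Direction Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a physics-informed neural network requires turning the gradients of several losses into one update. Yoon, Bae, Ho-Nguyen, and Lee choose this update through the Chebyshev center of the dual cone of the gradients, and they prove a nonconvex convergence guarantee in every $\ell_p/\ell_q$ geometry with $1<p<\infty$. Their proof passes through a Lagrangian dual, Slater's theorem, and the KKT conditions. We give a short proof of the same theorem, with the same assumptions and constant, that uses none of these tools. A positive multiple of the total gradient lies in the set over which the algorithm minimizes the $\ell_p$ norm, and one directional derivative toward that point gives the required descent. The argument does not need to show that the update is a Chebyshev center. As a result, it also covers an arbitrarily inexact subproblem solver followed by one line search.
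\end{abstract}

\section{Introduction}
\label{sec:intro}

Physics-informed neural networks (PINNs) fit the solution of a partial differential equation by penalizing violations of the equation and of its boundary and initial conditions~\cite{raissi}. The gradients of these penalties can differ greatly in size and point in opposing directions. Several training methods therefore replace their sum by a direction along which every loss decreases~\cite{dcgd,config}.

Yoon, Bae, Ho-Nguyen, and Lee~\cite{yoon} select the direction that lies deepest inside the cone of all such directions. Their algorithm, DualChebyshev, finds the point of least $\ell_p$ norm in the convex hull of the normalized gradients and converts it into an update by an explicit formula. Their main theorem~\cite[Theorem~3.8]{yoon} states that, within $T$ iterations, the algorithm either stops at an approximately Pareto-stationary point or visits a point where the total gradient has norm $O(1/\sqrt T)$.

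The only earlier proof of this theorem that we know is the original one. It first identifies the computed direction with the solution of the Chebyshev-center problem. This requires deriving a Lagrangian dual, establishing strong duality, and solving the KKT system for the primal variable. The identification explains the geometry of the method, but it gives more than convergence requires: it controls the inner product of the direction with each individual gradient, while the decrease of the total loss depends on a single inner product.

We estimate that inner product directly. After rescaling, the total gradient is itself a convex combination of the normalized gradients. The norm cannot decrease when we move from the minimum-norm point toward it, and the formula used by the algorithm is exactly the gradient of the norm. These two facts give the estimate in one line. The first-order optimality condition behind this step is classical, as is the descent calculation that follows it. Our contribution is to show that one use of this condition replaces the whole primal--dual development in the proof.

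Section~\ref{sec:method} states the algorithm, the theorem, and two consequences of the argument. Section~\ref{sec:compare} compares it with earlier analyses. The complete proof of the theorem is Appendix~\ref{app:main}.

\section{Preliminaries}
\label{sec:pre}

\paragraph{Losses and normalized gradients}
Let $\cL_1,\dots,\cL_m:\R^n\to\R$ be differentiable, and let $\cL=\sum_{i=1}^m\cL_i$. Fix $1<p<\infty$ and $q=p/(p-1)$. At a point $\theta$, write
\[
g_i=\nabla\cL_i(\theta),\qquad
\hat g_i=\frac{g_i}{\|g_i\|_p},\qquad
\mathbf C=\operatorname{conv}\{\hat g_1,\dots,\hat g_m\}.
\]
We keep the standing assumption of~\cite{yoon} that each $g_i$ is nonzero at the iterates, without which the algorithm is undefined.

\paragraph{Minimum-norm points and descent directions}
Steepest descent for several objectives was studied by Fliege and Svaiter~\cite{fliege} and, under the name MGDA, by D\'esid\'eri~\cite{desideri}. The basic fact behind MGDA is that the point $w$ of least Euclidean norm in a polytope satisfies $u^\top w\ge\|w\|_2^2$ for every $u$ in the polytope; see also Wolfe~\cite{wolfe}. This is a case of the first-order condition for minimizing a differentiable function over a convex set~\cite[Section~4.2.3]{boyd}. In the Euclidean setting, Katrutsa et al.~\cite{katrutsa} build a descent direction from normalized gradients, and Oliveira and Takahashi~\cite{oliveira} study the unit direction farthest from all non-descent directions. General norm pairs also appear in the work of Chayti, Mirrokni, and Jaggi~\cite{chayti}, for a different algorithm and with each loss assumed smooth.

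\paragraph{Angle conditions}
A standard way to analyze a descent method is to bound its alignment with the gradient from below, apply smoothness, and sum over the iterations~\cite{zoutendijk}. Multi-objective versions of this scheme appear in~\cite{dcgd,yoon,hu}. We follow it as well. The simplification lies in how the alignment bound is obtained.

\section{Methodology}
\label{sec:method}

\subsection{Direction selection and the stopping rule}

The Chebyshev-center problem of~\cite{yoon}, with its radius variable eliminated, is
\begin{equation}\label{primal}
\tag{P}
r^\star=\max_{\|z\|_q\le1}\ \min_{1\le i\le m}\ \hat g_i^\top z .
\end{equation}
It enters the convergence theorem only through the following definition.

\begin{definition}[Approximate Pareto stationarity~\cite{yoon}]\label{def:stationary}
For $\epsilon>0$, a point $\theta$ is \emph{$\epsilon$-Pareto-stationary} if $r^\star\le\epsilon$ at $\theta$.
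\end{definition}

Algorithm~\ref{alg} restates DualChebyshev with a constant step size. The original minimizes $\|\sum_i\alpha_i\hat g_i\|_p$ over the simplex and then forms $w_t=\sum_i\alpha_i\hat g_i$. Line~\ref{line:min} merges these two steps. In line~\ref{line:v}, the sign, absolute value, power, and product $\odot$ act on each coordinate.

\begin{algorithm}[ht]
\caption{DualChebyshev (Yoon et al.~\cite{yoon})}
\label{alg}
\begin{algorithmic}[1]
\Require $\theta_0\in\R^n$, $p\in(1,\infty)$, step size $\eta>0$, tolerance $\epsilon>0$, horizon $T\ge1$
\For{$t=0,\dots,T-1$}
  \State Evaluate $g_1,\dots,g_m$ at $\theta_t$, and let $\mathbf C_t=\operatorname{conv}\{\hat g_1,\dots,\hat g_m\}$
  \State Let $w_t$ minimize $\|\cdot\|_p$ over $\mathbf C_t$ \label{line:min}
  \State \textbf{if} $\|w_t\|_p\le\epsilon$ \textbf{then} stop and return $\theta_t$ \label{line:stop}
  \State $v_t\gets\operatorname{sgn}(w_t)\odot|w_t|^{p-1}/\|w_t\|_p^{p-1}$ \label{line:v}
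  \State $\theta_{t+1}\gets\theta_t-\eta\,\bigl(\sum_{i=1}^m g_i^\top v_t\bigr)\,v_t$
\EndFor
\State \Return $\theta_T$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

The following is Theorem~3.8 of~\cite{yoon}, for the full range of $p$ that the algorithm allows.

\begin{theorem}\label{thm:main}
Let $\cL_1,\dots,\cL_m$ be differentiable, and suppose that for some $\beta>0$ their sum satisfies
\begin{equation}\label{eq:smooth}
\cL(\theta')\le\cL(\theta)+\nabla\cL(\theta)^\top(\theta'-\theta)+\frac\beta2\|\theta'-\theta\|_q^2
\qquad\text{for all }\theta,\theta'.
\end{equation}
Run Algorithm~\ref{alg} with $\eta=1/\beta$, and let $\theta^\star$ be any point with $\cL(\theta^\star)\le\cL(\theta_t)$ for every iterate. If the algorithm stops in line~\ref{line:stop}, then it returns an $\epsilon$-Pareto-stationary point. Otherwise,
\[
\min_{0\le t\le T-1}\|\nabla\cL(\theta_t)\|_p^2
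\le\frac{2\beta\bigl(\cL(\theta_0)-\cL(\theta^\star)\bigr)}{\epsilon^2T}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:main}, differentiates the norm along the segment from $w_t$ to
\[
u_t:=\frac{\nabla\cL(\theta_t)}{\sum_{i=1}^m\|g_i\|_p}\in\mathbf C_t .
\]
Apart from this derivative, it uses only H\"older's inequality, the triangle inequality, and \eqref{eq:smooth}.

\subsection{Two consequences of the argument}

Neither proposition below is used to prove Theorem~\ref{thm:main}. The first records that the proof needs minimality along only one segment. This is relevant when line~\ref{line:min} is carried out by an iterative solver that is stopped early.

\begin{proposition}\label{prop:inexact}
Replace line~\ref{line:min} by the following rule: take any $\tilde w_t\in\mathbf C_t$, and let $w_t$ minimize $\|\cdot\|_p$ on the segment $[\tilde w_t,u_t]$. Then Theorem~\ref{thm:main} holds without change.
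\end{proposition}

The second shows that the geometric meaning of the exact algorithm is also within reach of the same calculation. Differentiating toward each $\hat g_i$ in place of $u_t$ gives the equality of optimal values and the recovery formula of~\cite[Propositions~3.2 and~3.3]{yoon}.

\begin{proposition}\label{prop:center}
At each iteration of Algorithm~\ref{alg}, the value of \eqref{primal} is $\|w_t\|_p$. If $w_t\ne0$, then the vector $v_t$ defined in line~\ref{line:v} is its unique maximizer.
\end{proposition}

\section{Comparative analysis}
\label{sec:compare}

\subsection{Comparison with the primal--dual proof}

The proof in~\cite[Appendix~A.6]{yoon} depends on the two propositions proved in Appendices~A.1 and~A.2 of that paper. Table~\ref{tab:compare} lists its stages and what becomes of them here.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
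\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Stage & Yoon et al.~\cite{yoon} & This paper\\
\midrule
Dual of \eqref{primal} & Lagrangian and its dual function & Not needed\\
$r^\star=\|w_t\|_p$ & Slater's theorem & Not needed\\
$v_t$ solves \eqref{primal} & KKT stationarity, complementary slackness, and inversion of $\nabla\|\cdot\|_q$ & Not needed\\
Stopping rule & Strong duality & H\"older's inequality\\
Alignment bound & Weighted sum of the $m$ constraints at the primal optimum & One directional derivative\\
Final bound & Smoothness and summation & The same\\
\bottomrule
\end{tabularx}
\end{table}

The three omitted stages do not reappear in another form. Their conclusions about $w_t$ and $v_t$ can be false in the setting of Proposition~\ref{prop:inexact}, where our proof applies word for word.

\begin{example}
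Let $p=2$, $\epsilon=1/10$, $g_1=(10,0)$, $g_2=(-3,4)$, and $\tilde w_t=\hat g_1$. Then $u_t=\frac23\hat g_1+\frac13\hat g_2=(7,4)/15$. Since
\[
\|(1-\lambda)\hat g_1+\lambda\hat g_2\|_2^2=1-\tfrac{16}{5}\lambda(1-\lambda)
\]
decreases on $[0,1/2]$, the line search returns $w_t=u_t$, which is not the minimum-norm point of $\mathbf C_t$. The algorithm continues with $v_t=(7,4)/\sqrt{65}$, and $g_2^\top v_t=-5/\sqrt{65}<0$. Thus $v_t$ does not solve \eqref{primal} and does not even lie in the dual cone. The inexact rule keeps the convergence guarantee, although it can lose simultaneous descent.
\end{example}

\subsection{Comparison with Euclidean analyses}

\paragraph{MGDA}
The closest precedent for our key step is the minimum-norm inequality of~\cite{wolfe,desideri}. It remains a standard tool for MGDA; for instance, Huang and Chen~\cite{huang} apply it to a convex combination of the gradients. For $p=2$, our step is this inequality for the normalized gradients, tested at $u_t$. For other $p$, the gradient of the $\ell_p$ norm takes the place of $w_t/\|w_t\|_2$.

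\paragraph{DCGD}
Hwang and Lim~\cite{dcgd} obtain the same kind of alternative, Pareto stationarity or a small total gradient, for two losses in the Euclidean norm. Their general theorem assumes that the length of the update is at least a fixed multiple of $\|\nabla\cL\|_2$, and this is then checked for their own update rules. It does not cover general $m$ or $p$.

\paragraph{Alignment framework}
Theorem~1 of Hu, Ho, and Yu~\cite{hu} derives a rate from an assumed alignment inequality. It corresponds to the last step of our proof and leaves the alignment bound \eqref{eq:align} to be established. Their Theorem~2 verifies alignment for non-conflicting directions in the convex hull of the gradients. It bounds the least norm in that hull, rather than the norm of the total gradient. Moreover, when $p\ne2$, the direction $v_t$ need not lie in the span of the gradients.

\section{Conclusions}
\label{sec:conclusions}

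The convergence theorem of Yoon et al.\ follows from the optimality of $w_t$ along one segment, together with the usual descent calculation. Strong duality and primal recovery describe the selected direction, but they are not needed for its convergence. The reduced argument also shows that one exact line search preserves the guarantee under any approximate solution of the subproblem. We have not examined how this inexact variant performs in PINN training.

\appendix

\section{Proofs for section~\ref{sec:method}}

Within an iteration, we drop the subscript $t$ from $w_t$, $v_t$, $u_t$, and $\mathbf C_t$.

\subsection{Proof of theorem~\ref{thm:main}}
\label{app:main}

Since $w$ is a convex combination of the $\hat g_i$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\min_i\hat g_i^\top z\le w^\top z\le\|w\|_p
\qquad\text{whenever }\|z\|_q\le1.
\end{equation}
So if the algorithm stops in line~\ref{line:stop}, then $r^\star\le\|w\|_p\le\epsilon$, as claimed.

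Suppose that it never stops there, so that $\|w\|_p>\epsilon$ at every iteration. As $p>1$, the function $|s|^p$ has derivative $p\operatorname{sgn}(s)|s|^{p-1}$ on all of $\R$. By the chain rule, $v$ is therefore the gradient of $\|\cdot\|_p$ at $w$. The formula for $v$ also gives $v^\top w=\|w\|_p$ and, since $(p-1)q=p$, $\|v\|_q=1$.

Let $g=\nabla\cL(\theta_t)=\sum_i g_i$ and $S=\sum_i\|g_i\|_p\ge\|g\|_p$. The point $u=g/S=\sum_i(\|g_i\|_p/S)\,\hat g_i$ lies in $\mathbf C$, so $w$ minimizes the norm on the segment $[w,u]$. The derivative of the norm at $w$ along this segment, which is $v^\top(u-w)$, is thus nonnegative. Multiplying by $S$ gives
\begin{equation}\label{eq:align}
g^\top v\ \ge\ S\,\|w\|_p\ \ge\ \epsilon\,\|g\|_p .
\end{equation}
Now apply \eqref{eq:smooth} to the step $\theta_{t+1}-\theta_t=-(g^\top v)\,v/\beta$:
\[
\cL(\theta_t)-\cL(\theta_{t+1})
\ \ge\ \frac{(g^\top v)^2}{\beta}-\frac{(g^\top v)^2}{2\beta}
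\ \ge\ \frac{\epsilon^2}{2\beta}\,\|\nabla\cL(\theta_t)\|_p^2 .
\]
Over $t=0,\dots,T-1$, the left sides sum to $\cL(\theta_0)-\cL(\theta_T)\le\cL(\theta_0)-\cL(\theta^\star)$. One of them is therefore at most $(\cL(\theta_0)-\cL(\theta^\star))/T$, which gives the stated bound.
\qed

\subsection{Proof of proposition~\ref{prop:inexact}}

Appendix~\ref{app:main} uses line~\ref{line:min} only through two facts: $w\in\mathbf C$, and $w$ minimizes the norm on $[w,u]$. Both hold under the new rule, because $[w,u]\subseteq[\tilde w_t,u]\subseteq\mathbf C$.
\qed

\subsection{Proof of proposition~\ref{prop:center}}

The choice $z=0$ and \eqref{eq:holder} give $0\le r^\star\le\|w\|_p$, which settles the case $w=0$. Let $w\ne0$. Since $w$ minimizes the norm on each segment $[w,\hat g_i]$, we have $v^\top(\hat g_i-w)\ge0$, that is, $\hat g_i^\top v\ge\|w\|_p$ for every $i$. As $\|v\|_q=1$, it follows that $r^\star=\|w\|_p$ and that $v$ attains this value.

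If $z$ is any maximizer, then equality holds throughout \eqref{eq:holder}. The function $x\mapsto\|x\|_p-x^\top z$ is nonnegative by H\"older's inequality and vanishes at $w$. Its gradient at $w$, namely $v-z$, must then be zero.
\qed

\end{document}
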